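# On the deterministic time needed to model check coalitional games with shared resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Priced Resource-Bounded Alternating-time Temporal Logic (PRB-ATL) describes agents that buy resources from a shared, bounded pool. With $r$ resources, each available in quantity at most $M$, the pool has up to $V=(M+1)^r$ states. Della Monica, Napoli and Parente proved that model checking is EXPTIME-hard for two agents when either $r$ or $M$ is constant. We strengthen both results to unconditional time lower bounds. For two agents and one fixed reachability formula, no deterministic random access machine solves the problem in time $V^{1-\varepsilon}N^{O(1)}$, where $N$ is the input length and $\varepsilon>0$. This holds for every fixed $r\ge1$, and for every fixed $M\ge1$. For deterministic multitape Turing machines it holds even with a single resource that is never produced. Both bounds are matched by algorithms running in time $VN^{O(1)}$, provided that the number of agents is constant and money endowments are in unary. Finally, we show that the problem is PSPACE-complete when $r$ and $M$ are both constant. The EXPTIME-hardness conjectured for this case thus fails unless PSPACE = EXPTIME.

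## 1 Introduction

Logics for multi-agent systems express what a team of agents can enforce against the others. The standard one is *Alternating-time Temporal Logic* (ATL) [5], and several of its extensions account for the resources that actions need. Alechina et al. [4] attach resource bounds to the team operators. Bulling and Farwer [8] show that resource production easily leads to undecidability. A survey is given in [3].

In the logic PRB-ATL of Della Monica, Napoli and Parente [11, 12], resources belong to a bounded pool shared by all agents, who pay for them with private money. The model checking problem has three main parameters: the number $n$ of agents, the number $r$ of resources, and the largest initial availability $M$, written in binary. It is in EXPTIME [11]. The main theorem of [12] shows that it is EXPTIME-hard for constant $n$ and $r$, using two agents and twelve resources. A second reduction handles constant $n$ and $M$, and a third, for constant $r$ and $M$, is conjectured.

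The natural algorithm inspects all $V=(M+1)^r$ availability vectors. EXPTIME-hardness does not show that this is necessary: it is compatible with, say, running time $\sqrt V\cdot N^{O(1)}$ on inputs of length $N$. We rule out such algorithms. Our results are the following.

- *Constant number of resources.* For every $r\ge1$ and every constant $\kappa$, no deterministic random access machine (RAM) solves the two-agent problem in time $O(M^r\log^\kappa M+N^\kappa)$ (Theorem 2). In particular, time $M^{r-\varepsilon}N^{O(1)}$ is impossible.

- *Constant availability.* For every $M\ge1$, the same holds for time $O((M+1)^r r^\kappa+N^\kappa)$ (Theorem 2).

- *No resource production.* With two agents and one resource that is only consumed, no deterministic multitape Turing machine achieves time $O(M\log^\kappa M+N^\kappa)$ (Theorem 1).

- *Optimality.* For constant $n$ and unary endowments, time $VN^{O(1)}$ suffices in each of these settings, on the same machine model (Theorem 3).

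- *Number of agents.* For constant $r$ and $M$ the problem is PSPACE-complete (Theorem 4). Hence the conjecture of [12] is equivalent to PSPACE = EXPTIME.

The time lower bounds use no complexity assumption. The main technical step is to simulate $T$ steps of a machine by a game with only about $T$ availability vectors and a description of size polylogarithmic in $T$.

## 2 Comparison with related works

The games closest to ours are the *countdown games* of Jurdziński, Laroussinie and Sproston [18] and the energy games with lower and upper bounds of Bouyer et al. [6]. Both are EXPTIME-complete with one counter. EXPTIME-hardness of PRB-ATL with one resource and no production can be derived from [18], and we do not claim it as new. Our test for a bit of the counter, by subtraction of powers of two, also comes from that line of work. Those reductions establish hardness for a class and do not determine the exponent of the running time. The same is true of the results for logics with unbounded production, such as the 2EXPTIME-completeness of RB±ATL [2].

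Unconditional lower bounds for games were derived from hierarchy theorems by Adachi, Iwata and Kasai [1]. Swernofsky and Wehar [21] did the same for intersection problems. We follow this method. Their simulations lose a constant factor in the exponent, which we have to avoid.

To do so we adapt two known ideas. The first is the recursive, oblivious simulation of Turing machines by Hennie and Stearns [17] and Pippenger and Fischer [20]. The second is the simulation of RAMs by cyclic circuits, through single-use memory cells and a dynamically routed permutation network. It is due to Heath, Kolesnikov and Ostrovsky [16] and Heath [15]. We need versions of both in which every wire is a translation of the index by one of a few offsets, so that a small game can follow it with no spare resource. In the first simulation all offsets must also be negative. We prove these versions in full.

As for the number of agents, the closest result is by Brihaye and Goeminne [7]. They show that reachability games with several non-negative costs are PSPACE-complete, by removing cycles from strategies. Our treatment of the until operator uses their idea. For the operator $\Box$ we use a first-cycle game in the style of Ehrenfeucht and Mycielski [13]. The hardness proof adapts a reduction of Fijalkow and Horn [14].

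## 3 The logic PRB-ATL

We recall the definitions of [12].

**Syntax.** Formulae are given by
$$\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\langle\!\langle A^{\vec e}\rangle\!\rangle\bigcirc\varphi\mid\langle\!\langle A^{\vec e}\rangle\!\rangle\varphi\,\mathcal U\varphi\mid\langle\!\langle A^{\vec e}\rangle\!\rangle\Box\varphi\mid\ \sim\vec m .$$
Here $p$ is an atomic proposition, $A$ is a *team* of agents, and $\vec e\in(\mathbb N\cup\{\infty\})^n$ is a money *endowment*. The atom $\sim\vec m$ compares the current availability with $\vec m$. We write $\Diamond\psi$ for $\top\,\mathcal U\psi$.

**Priced game structure.** A priced game structure $G$ has a finite set $Q$ of locations labelled by propositions, an initial location $q_0$, and an initial availability $\vec m_0\in\mathbb N^r$ with largest component $M$. At each location, each agent has finitely many actions. Each action has an *effect* in $\mathbb Z^r$, whose negative components are consumed and whose positive components are produced. The first action, *do-nothing*, has effect $\vec 0$.

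A transition function maps a location and one action per agent to a location. A price function gives a price vector in $\mathbb N^r$ for each availability, location and agent. We call $G$ *production-free* if all effects are $\le\vec0$.

**Semantics.** A *configuration* is a pair $c=\langle q,\vec m\rangle$ with $\vec0\le\vec m\le\vec m_0$. A choice $\alpha$ of actions for a team $A$ is *feasible* at $c$ if adding its total effect to $\vec m$ keeps the availability within these bounds. We call $\alpha$ *safe* if the bounds are also respected when $\alpha$ is combined with any feasible choice of the other agents. The configurations resulting from these combinations are the successors of $c$ under $\alpha$. Each member of $A$ pays the current price of what its action consumes, and production is not refunded. Doing nothing is always safe and free.

A strategy of $A$ maps histories to feasible choices. It is *consistent* with $\vec e$ and $c$ if, in all its plays from $c$, its choices are safe and no member of $A$ spends more than its endowment. A formula $\langle\!\langle A^{\vec e}\rangle\!\rangle\theta$ holds at $c$ if all plays of some consistent strategy satisfy $\theta$, where $\bigcirc,\mathcal U,\Box$ have their usual meaning.

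The *model checking problem* asks whether $\varphi$ holds at $\langle q_0,\vec m_0\rangle$. Numbers are in binary unless stated otherwise. Effects and transitions are given by tables, and the price function by a Boolean circuit. In our reductions the price function is constant. Throughout, $N$ is the input length and $V=(M+1)^r$.

**Turn-based structures.** Our reductions fix a team $A$ and use structures of the following form. There are two sinks, *win* and *lose*, and $p$ holds only at *win*. Every other location has an owner, and the remaining agents can only do nothing there. The owner's do-nothing action leads to *lose* if the owner is in $A$, and to *win* otherwise. Its other actions are called *edges*. In such a structure every feasible choice is safe. A configuration is *winning* if $A$ can force a visit to *win* from it.

**Example 1.** Let an opponent own a location with $r$ edges to *lose*, the $i$-th of which consumes one unit of resource $i$. This location is winning exactly when the availability is $\vec0$.

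The *two-agent reachability problem* is model checking restricted to turn-based structures with agents $ag_1,ag_2$ and zero prices, and to the formula $\langle\!\langle\{ag_1\}^{\vec0}\rangle\!\rangle\Diamond p$.

## 4 Time lower bounds for the model checking problem

We shall exclude running times of the form
$$O(V\log^\kappa V+N^\kappa),\qquad\kappa\text{ constant}.\tag{1}$$
This also excludes $V^{1-\varepsilon}N^{\kappa}$ for $0<\varepsilon\le1$. Indeed, that quantity is at most $V$ if $N^\kappa\le V^\varepsilon$, and at most $N^{\kappa/\varepsilon}$ otherwise.

We first introduce an intermediate formalism, called networks, and translate it into games. We then translate Turing machines and RAMs into networks.

### 4.1 Machines and networks

All machines are deterministic. Turing machines have any fixed number of tapes, and RAMs are those of Cook and Reckhow [10], with logarithmic cost. The family of bounds (1) absorbs polylogarithmic overheads. Hence our RAM lower bounds also cover unit-cost RAMs with the usual operations on words of length logarithmic in the running time.

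A *tree machine* has a finite control, a read-only input tape, and a fixed number of work tapes. Each work tape is an infinite rooted binary tree, initially blank, with its head at the root. We use two published facts.

**Fact 1** (time hierarchy; [17] for Turing machines, [10] for RAMs). *In each of the two models, some language is decidable in time $O(2^{|x|})$ but not in time $O(2^{|x|}/|x|^2)$, where $x$ is the input.*

**Fact 2** (Paul and Reischuk [19]). *A logarithmic-cost RAM running in time $T$ can be simulated by a tree machine running in time $O(T)$.*

**Networks.** A *network of width $b$* consists of finitely many *arrays* and *rules*. An array $X$ has entries $X[z]$, for $0\le z<2^b$, which may receive binary words of a fixed positive length. A rule has the form
$$X[z]\leftarrow f(z,Y_1[z+d_1],\dots,Y_k[z+d_k])\quad\text{if}\quad g(z,Y_1[z+d_1],\dots,Y_k[z+d_k])=1,$$
where $k\ge0$, the *offsets* $d_i$ are integers, and $f,g$ are Boolean circuits.

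Values are defined inductively. Suppose that the entries $Y_i[z+d_i]$ exist and get values $u_i$, and that $g(z,u_1,\dots,u_k)=1$. Then $X[z]$ gets the value $f(z,u_1,\dots,u_k)$.

A network is *functional* if no entry gets two different values. It is *descending* if all offsets are $\le0$. It *accepts* if a designated entry $X^*[z^*]$ gets a value whose first bit is 1. Its *size* is $b$ plus the length of its description, with offsets in binary. Polynomial-time computations can be converted into circuits in polynomial time, so we describe rules in words.

### 4.2 A reduction from the acceptance problem for networks

Take a functional network of width $b$ and any $r,M\ge1$. Put $K=M+1$ and $H=\lceil2^b/K^r\rceil$. We build a turn-based structure with $\vec m_0=(M,\dots,M)$.

**Encoding of the index.** Locations carry a number $h\in\{0,\dots,H-1\}$. A configuration represents the index
$$z=h+H\sum_{i=1}^r m_iK^{i-1}.$$
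This is a bijection between the pairs $(h,\vec m)$ and the integers $0\le z<Z$, where $Z=HK^r\ge2^b$.

The module $\mathit{shift}(d)$ adds $d$ to $z$. Let $y=\lfloor(h+d)/H\rfloor$. If $|y|\ge K^r$, the module leads to *lose*. Otherwise write $y=\sigma\sum_i y_iK^{i-1}$, with $\sigma=\pm1$ and $0\le y_i<K$. For $i=1,\dots,r$, agent $ag_1$ chooses a carry $\gamma_i\in\{0,1\}$ and changes resource $i$ by
$$\sigma(y_i+\gamma_{i-1}-K\gamma_i),\qquad\text{where }\gamma_0=\gamma_r=0.$$
The location stores the latest carry. At the end, $h$ is replaced by $(h+d)\bmod H$.

The carries cancel, so every traversal adds exactly $d$ to $z$. If $0\le z+d<Z$, the carries of ordinary addition or subtraction give a feasible traversal. If $r=1$ and $d\le0$, the only effect is $y\le0$.

The module $\mathit{range}$ lets $ag_1$ choose bits $\beta_0,\dots,\beta_{b-1}$ in turn, and executes $\mathit{shift}(-\beta_j2^j)$ after each choice. It then leads to *lose* if $h\ne0$, and to the test of Example 1 otherwise. It is winning exactly when $z<2^b$.

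The module $\mathit{bit}(i,\beta)$ is the same, with $\beta_i$ forced to be $\beta$. It is winning exactly when $z<2^b$ and bit $i$ of $z$ is $\beta$.

**Encoding of the rules.** Assume that the circuits consist of constants and binary NAND gates. For each array $X$, bit position $j$ and bit $\beta$, there is a module $\mathit{claim}(X,j,\beta)$. In it, $ag_1$ selects a rule for $X$, and $ag_2$ selects one of the following challenges:

1. go to $\mathit{range}$;
2. for a premise $Y_i$ chosen by $ag_2$, execute $\mathit{shift}(d_i)$ and go to $\mathit{claim}(Y_i,1,\beta')$, with $\beta'$ chosen by $ag_1$;
3. go to $\mathit{wire}(w,1)$, where $w$ is the output of $g$;
4. go to $\mathit{wire}(w,\beta)$, where $w$ is the $j$-th output of $f$.

The module $\mathit{wire}(w,\beta)$ depends on the kind of wire.

- If $w$ is a constant, it leads to *win* when the constant is $\beta$, and to *lose* otherwise.
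- If $w$ leaves a gate, $ag_1$ proposes values for the two incoming wires whose NAND is $\beta$. Then $ag_2$ chooses at which of the two corresponding $\mathit{wire}$ modules to continue.
- If $w$ is bit $i$ of $z$, it leads to $\mathit{bit}(i,\beta)$.
- If $w$ is bit $j'$ of the premise $Y_i$, it executes $\mathit{shift}(d_i)$ and leads to $\mathit{claim}(Y_i,j',\beta)$.

**Correctness.** We show that $\mathit{claim}(X,j,\beta)$ is winning at $z$ if and only if $z<2^b$ and $X[z]$ gets a value whose $j$-th bit is $\beta$.

If $X[z]$ gets such a value, $ag_1$ selects the last rule of a derivation and always proposes the true values. It wins by induction on the derivation.

For the converse, we use induction on the number $t$ of steps within which $ag_1$ forces *win*. Consider the rule it selects. Challenge 1 gives $z<2^b$. By challenge 2 and the induction hypothesis, each $Y_i[z+d_i]$ exists and gets a value $u_i$. This value is unique, because the network is functional. Therefore every assertion about an input wire that is won in fewer than $t$ steps is true of $(z,u_1,\dots,u_k)$. By induction on circuit depth, the same holds for all wires. Challenges 3 and 4 now show that the rule applies and yields a word with $j$-th bit $\beta$.

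The game starts with $h=H-1$, so that $z=Z-1$. It executes $\mathit{shift}(z^*-Z+1)$, whose argument is $\le0$, and goes to $\mathit{claim}(X^*,1,1)$. Each $\mathit{claim}$ and $\mathit{wire}$ module is needed once, and $\mathit{shift}$ is copied at each place where it is used. We have proved the following.

**Lemma 1.** *Given a functional network of width $b$ and integers $r,M\ge1$, one can construct an instance of the two-agent reachability problem with parameters $r,M$ that is positive if and only if the network accepts. The time needed is polynomial in the size of the network, $r$, $\log(M+1)$ and $\lceil2^b/V\rceil$. If the network is descending and $r=1$, the structure is production-free.*

### 4.3 A reduction without resource production

Fix a multitape Turing machine with two-way infinite tapes. Suppose that on input $x$ it halts within $2^\ell$ steps, and let it stay idle afterwards.

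**Encoding of the tapes.** Let $W_j=2^{j+1}$. If a head is at position $a$ at time $s$, the *$(j,s)$-window* of its tape is the interval $[a-2^j,a+2^j)$. It contains exactly one cell of each residue modulo $W_j$.

Let $\mathrm{Row}_j(s,t)$ be a sequence of $W_j$ words, numbered from 0. Word $i$ contains:

- the state and the head positions at time $t$, with a first bit indicating acceptance;
- for each tape, the position of the cell of the $(j,s)$-window that is congruent to $i$ modulo $W_j$, and the symbol in that cell at time $t$.

All words have $O(\ell)$ bits. Rows are concatenated into blocks. With $s'=s+2^{j-1}$, put
$$\begin{aligned}
\mathrm{Block}_0(s)&=\mathrm{Row}_0(s,s)\ \mathrm{Row}_0(s,s+1),\\
\mathrm{Block}_j(s)&=\mathrm{Row}_j(s,s)\ \mathrm{Block}_{j-1}(s)\ \mathrm{Row}_j(s,s')\ \mathrm{Block}_{j-1}(s')\ \mathrm{Row}_j(s,s+2^j).
\end{aligned}$$
The length of a block satisfies $L_0=2W_0$ and $L_j=2L_{j-1}+3W_j$. Thus $L_j=(3j+2)2^{j+1}$.

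The network has width $\lceil\log_2L_\ell\rceil$ and one array $X$. The entry $X[z]$ is meant to hold word $z$ of $\mathrm{Block}_\ell(0)$.

**Encoding of the computation.** Each word falls under exactly one of four cases. In the last two, the enclosing block is $\mathrm{Block}_j(s)$, we have $t\in\{s,s'\}$, and $t'=t+2^{j-1}$.

- *Start.* A word of the initial row $\mathrm{Row}_\ell(0,0)$ is computed from $x$ and its index.

- *Step.* A word of $\mathrm{Row}_0(s,s+1)$ is computed from the two words of $\mathrm{Row}_0(s,s)$, which contain all scanned symbols. The offsets are $-2,-1$ for word 0, and $-3,-2$ for word 1.

- *Load.* Consider word $i$ of $\mathrm{Row}_{j-1}(t,t)$, the first row of a sub-block. Since $t-s\le2^{j-1}$, the $(j-1,t)$-window lies inside the $(j,s)$-window. So each cell needed appears in word $i$ or word $i+W_{j-1}$ of the preceding row $\mathrm{Row}_j(s,t)$. These words also supply the state and the head positions. Their offsets are $-W_j$ and $-W_{j-1}$.

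- *Store.* Word $i$ of $\mathrm{Row}_j(s,t')$ is computed from two words. The first is word $i$ of $\mathrm{Row}_j(s,t)$, at offset $-W_j-L_{j-1}$. The second is word $i\bmod W_{j-1}$ of $\mathrm{Row}_{j-1}(t,t')$, at offset $-W_{j-1}$ if $i<W_{j-1}$ and $-W_j$ otherwise. The state and head positions come from the second word. On each tape, the cell position comes from the first word. The symbol comes from the second word if both name the same cell, and from the first otherwise. This is correct because all cells written between times $t$ and $t'$ lie in the $(j-1,t)$-window.

Given $z<L_\ell$, the case and the numbers $j,i$ are found in time polynomial in $\ell$ by descending through the definition of the blocks. We therefore need $O(\ell)$ rules, with mutually exclusive guards that depend only on $z$. No rule applies for $z\ge L_\ell$. All offsets are negative, so induction on $z$ shows that each $X[z]$ with $z<L_\ell$ gets its intended word and no other. The designated entry is $X[L_\ell-1]$. This gives the next lemma.

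**Lemma 2.** *Fix a multitape Turing machine. Given $x$ and $\ell$ such that it halts on $x$ within $2^\ell$ steps, one can construct, in time polynomial in $|x|+\ell$, a descending functional network that accepts if and only if the machine accepts $x$. Its width satisfies $2^b=O(\ell2^\ell)$.*

**The lower bound.** Suppose that a Turing machine solves the production-free instances with $r=1$ in time (1), where we may take $\kappa$ to be an integer. We use it to decide the language of Fact 1.

On input $x$, build the network of Lemma 2 with $\ell=|x|+O(1)$. Choose the least $M\ge1$ such that $V\ge2^\ell/\ell^{\kappa+3}$. Then
$$V=\Theta(2^\ell/\ell^{\kappa+3})\qquad\text{and}\qquad\lceil2^b/V\rceil=\ell^{O(1)}.\tag{2}$$
Lemma 1 produces an equivalent instance in time $\ell^{O(1)}$, so $N=\ell^{O(1)}$. On this instance the bound (1) is $O(2^\ell/\ell^3)$. The language is thus decided in time $O(2^{|x|}/|x|^2)$, a contradiction. We conclude as follows.

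**Theorem 1.** *There is no constant $\kappa$ for which a deterministic multitape Turing machine solves the two-agent reachability problem, on production-free structures with one resource, in time $O(M\log^\kappa M+N^\kappa)$.*

Taking $\ell$ polynomial in $|x|$ and $M=2^b$, the same two lemmas show that this restricted problem is EXPTIME-hard.

### 4.4 A reduction from random access machines

By Fact 2 it suffices to simulate a tree machine. At the cost of a constant factor, assume that each step selects one work tape, overwrites its scanned symbol, and moves its head to an adjacent node. The input head may also move. After halting, the machine keeps its state and moves one head downwards forever.

Suppose that on input $x$ it halts in fewer than $T=2^\ell$ steps, and put $b=\ell+1$. Step $t$ leads from time $t$ to time $t+1$.

**Encoding of the tapes.** For $t<T$, the *record* $R_t$ describes time $t$. It contains the state, with a first bit indicating acceptance, and the position of the input head. For each work tape it contains the scanned symbol and one *pointer* for each neighbour of the scanned node. The pointer is the last step before $t$ in which the head left that neighbour, or $\bot$ if there is none. Together with $x$, the record determines what step $t$ does. For $T\le z<2T$, let $R_z$ be the all-zero word.

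Suppose that step $t$ moves a head from $v$ to $u$. Let $\lambda(t)$ be the pointer for $u$ in $R_t$, or $T+t$ if that pointer is $\bot$. The map $\lambda:[0,T)\to[0,2^b)$ is injective. Indeed, if $\lambda(t)=s<T$, then $t$ is the first step after $s$ that enters the node left in step $s$.

Moreover, for $t+1<T$, the record $R_{t+1}$ is computable in polynomial time from $x$, $t$, $R_t$ and $R_{\lambda(t)}$. Only the data around $u$ are in question.

- If the pointer is $\bot$, then $u$ has never been visited. It is a blank child of $v$, and its children are unvisited.
- Otherwise let $s=\lambda(t)$. The head has avoided $u$ since step $s$, so it has stayed in one component of the tree with $u$ removed. Hence step $s$ went from $u$ to $v$, which tells us which neighbour of $u$ the node $v$ is. The symbol at $u$ is the one written in step $s$. The pointers for the other neighbours of $u$ are those in $R_s$.

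In both cases the new pointer for $v$ is $t$.

**Encoding of the memory accesses.** It remains to carry $R_{\lambda(t)}$ from index $\lambda(t)$ to index $t$, using few offsets and no knowledge of later steps. We view all indices as $b$-bit strings.

For $0\le i\le b$, let $\mathrm{rk}_i(t)$ be the number of steps $s<t$ such that $\lambda(s)$ and $\lambda(t)$ share their $i$ leading bits. Since $\lambda$ is injective, $\mathrm{rk}_i(t)<2^{b-i}$. Let $\nu_i(t)$ consist of the $i$ leading bits of $\lambda(t)$, followed by $\mathrm{rk}_i(t)$ written on $b-i$ bits. Each map $\nu_i$ is injective, and
$$\nu_0(t)=t,\qquad\nu_b(t)=\lambda(t).$$

For $i<b$, let $\beta_i(t)$ be the bit of $\lambda(t)$ that follows its $i$ leading bits. For $0\le j\le b-i$, let $\nu_{i,j}(t)$ take its $j$ lowest bits from $\nu_{i+1}(t)$ and its other bits from $\nu_i(t)$. Then $\nu_{i,0}=\nu_i$ and $\nu_{i,b-i}=\nu_{i+1}$. We claim that
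$$\beta_i(s)=\beta_i(t)\ \text{ and }\ \nu_{i,j}(s)=\nu_{i,j}(t)\quad\Longrightarrow\quad s=t.\tag{3}$$

For $j=b-i$ this is the injectivity of $\nu_{i+1}$. Let $j<b-i$, and suppose that $s<t$ satisfy the hypotheses. Then $\lambda(s)$ and $\lambda(t)$ share $i+1$ leading bits, and $\mathrm{rk}_i(s)$ and $\mathrm{rk}_i(t)$ differ only in their $j$ lowest bits. Counting the steps in $[s,t)$ with each of the two prefixes gives
$$0<\mathrm{rk}_{i+1}(t)-\mathrm{rk}_{i+1}(s)\le\mathrm{rk}_i(t)-\mathrm{rk}_i(s)<2^j.$$
But $\mathrm{rk}_{i+1}(s)$ and $\mathrm{rk}_{i+1}(t)$ have the same $j$ lowest bits. This contradiction proves (3).

We introduce *route arrays* $P_i$, for $0\le i\le b$, and $F_{i,j,\beta}$, for $i<b$, $0\le j\le b-i$ and $\beta\in\{0,1\}$. The *route* of $t$ is a sequence of entries. For $i=0,\dots,b-1$ it visits
$$P_i[\nu_i(t)],\quad F_{i,0,\beta_i(t)}[\nu_{i,0}(t)],\quad\dots,\quad F_{i,b-i,\beta_i(t)}[\nu_{i,b-i}(t)],$$
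and it ends at $P_b[\lambda(t)]$. By (3) and the injectivity of the $\nu_i$, the routes are pairwise disjoint. Consecutive indices on a route differ by an element of $\Delta=\{0\}\cup\{\pm2^j:0\le j<b\}$.

The network also has an array $R$, arrays $C_i$ for $i<b$, and a copy $\widehat X$ of each route array $X$. The *intended values*, padded to a common length, are as follows.

- $R[z]$ holds $R_z$.
- $P_i[\nu_i(t)]$ holds the *packet* $(\lambda(t),\nu_0(t),\dots,\nu_i(t))$. The entries of the arrays $F_{i,j,\beta}$ on the route of $t$ hold this packet extended by $\nu_{i+1}(t)$.
- $C_i[\nu_i(t)]$ holds $(c_0,c_1)$. Here $c_\beta$ counts the steps $s\le t$ such that $\lambda(s)$ shares its $i$ leading bits with $\lambda(t)$ and $\beta_i(s)=\beta$.
- $\widehat X[z]$ holds $R_{\lambda(t)}$ if $X[z]$ is on the route of $t$.

Other entries have no intended value. The packet in an entry determines the preceding entry of the route, if there is one. In an $F$-array it also determines the following entry.

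**Encoding of the computation.** The rules are these.

1. $R[0]$ gets $R_0$, and $R[z]$ gets the all-zero word for $z\ge T$.
2. For $z<T$, $P_0[z]$ gets $(\lambda(z),z)$, computed from $R[z]$.
3. Let $\beta$ be the bit $\beta_i$ of the packet in $P_i[z]$. Then $C_i[z]$ is obtained by adding 1 to component $\beta$ of a pair. The pair is $(0,0)$ if the $b-i$ lowest bits of $z$ are zero, and $C_i[z-1]$ otherwise. These cases are two separate rules.
4. If the packet in $P_i[z]$ has $\beta_i=\beta$, then $F_{i,0,\beta}[z]$ gets this packet extended by $\nu_{i+1}$. The rank $\mathrm{rk}_{i+1}=c_\beta-1$ is read from $C_i[z]$.
5. For a route array $X$, an $F$-array $Y$ and $d\in\Delta$, the entry $X[z]$ gets the packet in $Y[z+d]$, provided that this packet identifies $X[z]$ as the following entry.
6. $\widehat P_b[z]$ gets the value of $R[z]$, provided that $P_b[z]$ has a value.
7. For route arrays $X,Y$ and $d\in\Delta$, the entry $\widehat X[z]$ gets the value of $\widehat Y[z+d]$, provided that the packet in $Y[z+d]$ identifies $X[z]$ as the preceding entry.
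8. For $0<z<T$, $R[z]$ is computed from $z-1$, $R[z-1]$ and $\widehat P_0[z-1]$ by the record update above.

The description has length polynomial in $|x|+\ell$. The designated entry is $R[T-1]$.

**Correctness.** When a rule is applied to intended values, its target has an intended value, and the rule produces that value. For rule 3, note that if $z=\nu_i(t)$ and $\mathrm{rk}_i(t)>0$, then $z-1=\nu_i(s)$, where $s$ is the latest earlier step with the same prefix. For rules 5–7, the packet places the entries concerned on one route, and the routes are disjoint. The remaining rules restate the definitions and the record update. By induction on derivations, only intended values are derived. So the network is functional.

Next we show, by induction on $t<T$, that $R[t]$ and all entries $C_i[\nu_i(s)]$ with $s<t$ get values. Rule 1 gives the case $t=0$. Assume the statement up to $t$, where $t+1<T$. Rules 2–5 fill the route of $t$ and its counters in order, because rule 3 needs only the counter of an earlier step. The entry $R[\lambda(t)]$ has a value, since $\lambda(t)<t$ or $\lambda(t)\ge T$. Rules 6 and 7 bring that value to $\widehat P_0[t]$, and rule 8 gives $R[t+1]$. This completes the proof of the next lemma.

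**Lemma 3.** *Fix a tree machine in the above form. Given $x$ and $\ell$ such that it halts on $x$ in fewer than $2^\ell$ steps, one can construct, in time polynomial in $|x|+\ell$, a functional network of width $\ell+1$ that accepts if and only if the machine accepts $x$.*

**The lower bound.** Fix either $r$ or $M$, and suppose that a RAM solves the corresponding instances in time (1). Consider the RAM language of Fact 1. By Fact 2 and Lemma 3, an input $x$ gives an equivalent network of width $\ell+1$, with $\ell=|x|+O(1)$.

Give the free parameter the least positive value for which $V\ge2^\ell/\ell^{\kappa+3}$. Increasing that parameter by one multiplies $V$ by at most a constant, namely $2^r$ for fixed $r$ and $M+1$ for fixed $M$. Hence (2) holds, and both $r$ and $\log(M+1)$ are $O(\ell)$. Lemma 1 builds an equivalent instance in time $\ell^{O(1)}$. As before, the language is decided in time $O(2^{|x|}/|x|^2)$, a contradiction. We obtain our main result.

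**Theorem 2.** *Let $\kappa$ be any constant.*

1. *For each fixed $r\ge1$, no deterministic RAM solves the two-agent reachability problem with $r$ resources in time $O(M^r\log^\kappa M+N^\kappa)$.*
2. *For each fixed $M\ge1$, no deterministic RAM solves the two-agent reachability problem with largest availability $M$ in time $O((M+1)^r r^\kappa+N^\kappa)$.*

## 5 Upper bounds for the model checking problem

When we evaluate a team operator, a *position* is a pair $(c,\vec e)$. Here $c$ is a configuration, and $\vec e$ lists the money left to the team members with a finite endowment. Payments by other agents are ignored. The team moves by making a safe choice that it can afford, and the opponents select a successor.

### 5.1 Matching the lower bounds

Let $B$ be the largest finite endowment in the formula (0 if there is none), and put $S=N(B+1)^n$. Each operator has at most $VS$ positions, each with $N^{O(1)}$ moves. We process subformulae bottom-up. The operator $\bigcirc$ is a one-step game, $\mathcal U$ is a reachability game, and $\Box$ is a safety game. In the first two cases the team can do nothing forever once its goal is met. The usual attractor algorithm takes a linear number of operations, so a RAM needs time $VS^{O(1)}$.

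For production-free structures, a Turing machine achieves the same bound by time-forward processing (see [9]). Number the availability vectors by their value $z$ in base $M+1$. A transition either leaves $z$ unchanged or decreases it by one of at most $N$ positive numbers $d$.

Let $\mathrm{Tab}_z$ list the truth values of all subformulae at all configurations and positions with availability $z$. It is empty if that availability is not below $\vec m_0$. Fixed-point iteration computes it in time $S^{O(1)}$ from the tables $\mathrm{Tab}_{z-d}$. We regard these tables as *messages* sent from $z-d$ to $z$.

Messages are delivered by a recursive procedure on dyadic intervals. It receives the list of messages addressed to an interval from below, and returns those sent from the interval to larger indices. On a singleton it computes the table and its messages. On a longer interval it does the following.

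1. Split the list between the two halves, and process the lower half.
2. Add the resulting messages addressed to the upper half to the list of that half.
3. Process the upper half, and return all undelivered messages.

The lists are kept on a stack tape. At each of the $O(\log V)$ levels, a message occurs in at most one input list and one output list, so it is scanned a constant number of times. There are $O(VN)$ messages, each of length $S^{O(1)}$, and $\log V=N^{O(1)}$. This proves the following.

**Theorem 3.** *Model checking PRB-ATL takes time $V\cdot(N(B+1)^n)^{O(1)}$ on a RAM. For production-free structures, the same bound holds on a multitape Turing machine.*

The lower bounds use endowment zero, and they persist when idle agents are added. Theorems 1–3 therefore determine the dependence on the resources.

**Corollary 1.** *Fix $n\ge2$ and let endowments be in unary. Consider deterministic running times for model checking, up to factors $N^{O(1)}$.*

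1. *On RAMs, for fixed $r\ge1$, the optimal exponent of $M$ is exactly $r$.*
2. *On RAMs, for fixed $M\ge1$, the optimal base of the exponential in $r$ is exactly $M+1$.*
3. *On multitape Turing machines, for production-free structures with $r=1$, the optimal exponent of $M$ is exactly 1.*

### 5.2 The third parameter

Now $n$ is arbitrary and money is in binary. Let $\Lambda$ bound the number of distinct configurations in a play. We may always take $\Lambda=|Q|V$. For production-free structures we may take $\Lambda=|Q|(rM+1)$, since the availability changes at most $rM$ times. We show that every team operator is decided by a game of at most $\Lambda$ steps. This is clear for $\bigcirc$.

**The operator $\mathcal U$.** For the goal $\psi_1\,\mathcal U\psi_2$, let $\tau(c,\vec e)$ be the least number of steps within which the team can force it from $(c,\vec e)$. By König's lemma, $\tau$ is finite exactly when the team can enforce the goal. More money never increases $\tau$.

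Let the team play so that $\tau$ decreases at every step until the goal is met. If $(c,\vec e)$ were later followed by $(c,\vec e\,')$, then $\vec e\,'\le\vec e$, and so
$$\tau(c,\vec e)\le\tau(c,\vec e\,')<\tau(c,\vec e).$$
Thus no configuration repeats, and the goal is met in fewer than $\Lambda$ steps.

**The operator $\Box$.** Call a position *good* if the team can enforce $\Box\psi$ from it. Consider the finite game that stops when a configuration first repeats. The team wins it if $\psi$ held throughout and nothing was spent between the two occurrences. We show that the team wins this game exactly from the good positions.

From a good position, the team maintains a virtual endowment, which never exceeds its real one. On reaching $c$, it lowers the virtual endowment to a componentwise minimal $\vec e$ such that $(c,\vec e)$ is good. It then makes a choice that is affordable from $\vec e$ and leads only to good positions. The virtual endowments never increase. Those chosen at two visits to the same configuration are therefore comparable and both minimal, hence equal. So nothing was spent in between.

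Conversely, suppose that the team wins the finite game. It follows its winning strategy and erases each cycle from the history as soon as the cycle closes. The retained history always conforms to that strategy. It also has the same cost as the real history, since erased cycles are free. Hence the team maintains $\psi$ forever within its endowment.

These finite games can be evaluated depth-first, storing $N^{O(1)}$ bits per step. Subformulae are evaluated by recursive calls, nested at most $N$ deep. We have shown the following.

**Lemma 4.** *Model checking PRB-ATL is possible in space $VN^{O(1)}$. For production-free structures it is possible in space $(M+1)N^{O(1)}$.*

**Hardness.** Fix $r,M\ge1$; only the first resource will be used. Take a closed prenex quantified Boolean formula whose matrix is in conjunctive normal form. We build a turn-based structure with a chooser, an opponent, and one agent for each literal. All prices are 1. The team $A$ consists of all agents but the opponent, each with endowment 1.

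In the module $\mathit{pay}(y)$, the agent of the literal $y$ takes an edge consuming one unit. The chooser then takes an edge producing it again.

The variables are assigned in the order of the prefix, the existential ones by the chooser and the universal ones by the opponent. Each assignment is followed by $\mathit{pay}(y)$, where $y$ is the literal just made false. The opponent then selects a clause, and the chooser selects a literal $y$ in it. The play passes through $\mathit{pay}(y)$ to *win*.

The last payment is affordable exactly when $y$ is true. So $\langle\!\langle A^{\vec1}\rangle\!\rangle\Diamond p$ holds if and only if the quantified formula is true. The structure has polynomial size, because only one agent has a choice at each location. Together with Lemma 4, this settles the third case.

**Theorem 4.** *For all fixed $r,M\ge1$, with the number of agents part of the input, model checking PRB-ATL is PSPACE-complete.*

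**Corollary 2.** *The EXPTIME-hardness for constant $r$ and $M$ conjectured in [12] holds if and only if PSPACE = EXPTIME.*

## 6 Discussion

For a constant number $n\ge2$ of agents and unary money, enumerating the availability vectors is optimal on deterministic RAMs, up to factors polynomial in the input length. This holds along both parameters considered in [12].

Two agents are the fewest for which EXPTIME-hardness can be expected. With one agent, a team operator asks for the existence or the absence of a path or a lasso in the graph of positions. Positions have polynomial length, so Savitch's theorem puts the problem in PSPACE.

The closing section of [12] suggests that forbidding production simplifies the problem. This depends on the encoding of $M$. For unary $M$, Lemma 4 gives membership in PSPACE with any number of resources. For binary $M$, one resource already gives EXPTIME-hardness and the bound of Theorem 1.

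We leave two questions about production-free structures open. The first is whether Theorem 1 holds for RAMs. The second is whether the exponent is $r$ when $r\ge2$. A positive answer to the second for all $r$ would separate P from PSPACE: if the two classes were equal, Lemma 4 would give running time $((M+1)N)^{O(1)}$, with an exponent independent of $r$.
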